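\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\fl}{fl}
\DeclarePairedDelimiter\floor\lfloor\rfloor
\DeclarePairedDelimiter\ceil\lceil\rceil
\DeclarePairedDelimiter\abs\lvert\rvert
\DeclarePairedDelimiter\norm\lVert\rVert
\newcommand{\EE}{\mathbb E}

\title{Trading Exponent Span for Tiles in the Fixed-Point Emulation of Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-point emulation of double-precision matrix multiplication keeps the classical componentwise error bound when it uses 54 mantissa bits plus the exponent span capacity of the input, a term that can exceed 2000. We remove this term, for every finite input, by dividing the output into separately scaled tiles and leaving a small fraction $\delta$ of the scalar products in floating point. Barring overflow and underflow, 54 bits suffice with $2^{O(1/\delta)}$ tiles, whatever the dimensions and the exponent range. For inner dimension $4\le k\le 2^{53}/3$, so do $53-\log_2k+3\log_2(1/\delta)+O(1)$ bits. The tile count is optimal for such tilings, up to the constant in the exponent: on some large matrices of wide range, $2^{\Omega(1/\delta)}$ tiles are needed even to keep the conversion error below half of $\abs A\abs B$. The constant in our upper bound is large, so the worst-case guarantee is asymptotic. For cyclic matrices modeled on Test~2 of ``Grading the BLAS'' and for matrices with independent, identically distributed entries, we give explicit 55-bit tilings that apply at ordinary sizes.
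\end{abstract}

\section{Introduction}\label{sec:intro}

Matrix units designed for machine learning multiply small integers far faster than the same processors multiply double-precision (FP64) numbers. The Ozaki schemes~\cite{ozaki2012,ootomo2024,ozaki2} use them to emulate FP64 matrix multiplication (GEMM). Each row of $A$ and each column of $B$ is scaled and rounded to integers with $\hat M$ mantissa bits, and the integer product is assembled from several low-precision GEMMs. The number $\hat M$, called the \emph{width}, determines both the cost and the accuracy.

The width should be large enough to preserve the componentwise error bound of floating-point GEMM. Schwarz et al.~\cite{schwarz} introduced the exponent span capacity (ESC) to measure how many bits beyond 53 this takes, and Fasi, Mary, and Mikaitis~\cite{fasi} justified that choice. Brower, Caday, and Gunnels~\cite{bcg} proved that $54+E_\infty$ bits suffice, where $E_\infty$ is the ESC, and gave variants based on norms of the vector of products. Carson and Ma~\cite{carson} optimize separate widths for the two factors. In all of these results the width grows with the exponent range of the data. One badly scaled dot product sets the width for the whole GEMM, and at roughly 100 bits the implementation of~\cite{bcg} abandons emulation.

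In this paper, we show that the guarantee of~\cite{bcg} holds with $E_\infty$ replaced by zero once two freedoms are allowed. The output may be partitioned into rectangular tiles, each with its own row, column, and inner scaling, and a fraction $\delta$ of the scalar products may be computed in floating point. Assuming only that nothing overflows or underflows, every input has such a tiling with $2^{O(1/\delta)}$ tiles that meets the classical bound at 54 bits (Theorem~\ref{t:main}). The tiles together perform the integer work of one untiled GEMM, and no dot product is cut along the inner dimension $k$. When $4\le k\le2^{53}/3$, a variant needs only $53-\log_2k+3\log_2(1/\delta)+O(1)$ bits. We also prove that the exponential dependence on $1/\delta$ is necessary for tilings of the output, when the dimensions and the exponent range are large (Theorem~\ref{t:lower}). In particular, neither freedom removes the ESC on its own.

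The constant in the exponent of our upper bound is far too large for that bound to say anything at present matrix sizes. We therefore also analyze two input families studied in~\cite{bcg}, for which small explicit tilings work at 55 bits. All results are proved, and we report no timings.

\section{Tiled Dot Product Accuracy}\label{sec:accuracy}

This section defines tilings and extends the error bounds of~\cite{bcg} to a dot product in which only some terms are emulated. Proofs of all results in the paper are deferred to Section~\ref{sec:proofs}.

\subsection{Definitions}

\paragraph{Floating-Point Numbers}
Let $F$ be the binary floating-point numbers with $M\ge2$ mantissa bits, let $u=2^{-M}$, and let $\fl$ round to nearest. For FP64, $M=53$. We exclude overflow and underflow by treating the exponent range as unbounded, and integer arithmetic is exact. The inputs are $A=(a_{il})\in F^{m\times k}$ and $B=(b_{lj})\in F^{k\times n}$.

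For $a\ne0$ put $e(a)=\floor{\log_2\abs a}$. Let $e(0)$ be an integer with $e(0)+e_{\max}<2e_{\min}$, where $e_{\min}$ and $e_{\max}$ are the extreme exponents of the nonzero entries of $A$ and $B$. Then every zero product $a_{il}b_{lj}$ has a smaller exponent sum than every nonzero one.

\paragraph{Tiles}
A \emph{tile} is a set $I\times J$ of output positions with \emph{scale exponents} $r_i$ ($i\in I$), $d_l$ ($1\le l\le k$), and $s_j$ ($j\in J$). The sets $I$ and $J$ need not be intervals. The scale exponents are integers, except in Theorem~\ref{t:lower}. For an output $(i,j)$ of the tile, the normalized entries are
\[
x_l=2^{-r_i-d_l}a_{il},\qquad y_l=2^{-s_j+d_l}b_{lj}.
\]
An entry \emph{fits} if its normalized value has magnitude less than 2. At width $\hat M\ge1$, entries that fit are rounded to the nearest multiples $\hat x_l$, $\hat y_l$ of $2^{1-\hat M}$. This is the fixed-point format of~\cite{bcg}.

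\paragraph{Tilings}
A \emph{tiling} partitions the output into tiles and labels each of the $mnk$ terms $a_{il}b_{lj}$ as \emph{emulated} or \emph{native}. A term may be emulated only if both of its factors fit. The \emph{load} is the fraction of terms that are native.

\medskip\noindent For a fixed output $(i,j)$ we write:
\begin{itemize}
\item $w=(a_{il}b_{lj})_{l}$ for the vector of terms, and $c=\sum_lw_l$ for the exact output;
\item $\omega_l=e(a_{il})+e(b_{lj})$ for the exponent sum of a term;
\item $z$ for the exact sum of the emulated terms;
\item $\hat z=2^{r_i+s_j}\sum\hat x_l\hat y_l$ for its fixed-point value, the sum running over the emulated terms;
\item $\hat c$ for the returned value, a floating-point sum, in any order, of $\fl(\hat z)$ and the numbers $\fl(w_l)$ for native $l$.
\end{itemize}
We call $\abs{\hat z-z}$ the \emph{conversion error}. Following~\cite{bcg}, an output satisfies \emph{Criterion~1} if
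\[
\abs{\hat c-c}\le ku\norm w_1 .
\]
This is the bound of Jeannerod and Rump~\cite{jr2013} for a floating-point dot product. We always apply it to the returned value, after all roundings.

\subsection{Fixed-Point Error Bounds}

An output is accurate if one of its emulated terms is nearly as large as the scaling allows.

\begin{proposition}\label{p:anchor}
Let $E\ge0$ be an integer, and suppose that an output has an emulated term with $\omega_p\ge r_i+s_j-E$. Then it satisfies Criterion~1 at every width $\hat M\ge M+E+1$.
\end{proposition}

The second bound also takes credit for native terms, and for having many large terms.

\begin{proposition}\label{p:norm}
Let $E$ be a real number of either sign. Suppose that $\norm w_1\ge2^{r_i+s_j-E}$, or that at least $2^{-E}$ terms have $\omega_l\ge r_i+s_j$. Then
\[
\abs{\hat z-z}\le k\,2^{E+2-\hat M}\norm w_1 .
\]
If in addition $ku\le\frac13$ and at least three terms are emulated, then Criterion~1 holds whenever $\hat M\ge M+E+3$ or $\hat M\ge\max(M,M+E+2)$.
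\end{proposition}

The setting of~\cite{bcg} is a single tile with load zero, $d_l=0$, and $r_i$, $s_j$ the largest exponents in row $i$ and column $j$. There the two propositions apply with
\[
E_\infty=\max_{i,j}\bigl(r_i+s_j-\max_l\omega_l\bigr),
\qquad
E_1=\max_{i,j}\bigl(r_i+s_j-\floor{\log_2\norm w_1}\bigr),
\]
respectively, the maxima running over outputs with $w\neq0$. Their proofs adapt the term-by-term argument of~\cite{bcg}. The new problem is to find a tiling in which $E$ is small everywhere.

\section{Achieving Floating-Point Accuracy at a Fixed Width}\label{sec:main}

\subsection{Removing the Exponent Span Capacity}

\begin{theorem}\label{t:main}
Let $K=2^{26}$ and $0<\delta\le\frac12$, and let $A\in F^{m\times k}$ and $B\in F^{k\times n}$ be arbitrary.
\begin{enumerate}
\item[(a)] There is a tiling with at most $2^{K/\delta}$ tiles and load at most $\delta$ in which every output satisfies Criterion~1 at every width $\hat M\ge M+1$.
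\item[(b)] If $k\ge4$, there is a tiling with at most $2^{K/\delta}$ tiles and load at most $\delta$ in which, at every width, every output has
\[
\abs{\hat z-z}\le2^{23}\delta^{-3}\,2^{-\hat M}\norm w_1 .
\]
If also $ku\le\frac13$, then every output satisfies Criterion~1 at every width
\[
\hat M\ge M-\log_2k+3\log_2(1/\delta)+24 .
\]
\end{enumerate}
A randomized algorithm finds the tiling of (a) in an expected $2^{O(1/\delta)}(m+n)k\log(m+n)$ operations. For (b) it also uses, in expectation, $O(1)$ products of $0/1$ matrices per tile and $O(\delta mnk+mn)$ further operations. Randomness affects the running time but not the guarantees.
\end{theorem}

For example, when $m=n=k$ is large we may take $\delta$ to be a suitable constant multiple of $1/\log n$. Then (a) gives one FP64 GEMM emulated at 54 bits, with $O(n^3/\log n)$ floating-point operations and $O(n^{2.5})$ expected preparation.

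Part (b) should be compared with the most favorable inputs for~\cite{bcg}. With their scaling, $\norm w_1<4k\,2^{r_i+s_j}$, so $E_1>-\log_2k-2$ for every input. Thus (b) brings every input to within $3\log_2(1/\delta)+O(1)$ bits of the smallest value that $M+E_1$ can take. It also shows that $3\log_2(1/\delta)+23$ extra bits reduce the conversion error to $u\norm w_1$, with no dependence on $k$ or on the data.

\subsection{The Number of Tiles Required}

\begin{theorem}\label{t:lower}
Let $q\ge1$ and $G\ge2$ be integers, and put $h=\ceil{8\ln(64q)}$. For all $k\ge h^2$ and $m,n\ge192\,qh^2$ there are matrices $A$, $B$ with entries in $\{0,2^{-G},2^G\}$ that have the following property. In every tiling with at most $q$ tiles and load less than $1/(256h)$, at widths at most $G-1$, some output has
\[
\abs{\hat z-z}>\tfrac{15}{16}\norm w_1 .
\]
If $ku\le\frac12$, that output violates Criterion~1. The scale exponents may be arbitrary real numbers, and the width may vary between tiles and between the two factors.
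\end{theorem}

Consider $q\ge2$ tiles, a width from $M+1$ to $G-1$, and dimensions as in Theorem~\ref{t:lower} with $ku\le\frac12$. The two theorems show that the smallest load at which Criterion~1 can be guaranteed is $\Theta(1/\log q)$, with absolute constants. In FP64 we may take $G=480$ without leaving the normal range, so the lower bound covers every width up to 479 bits. Table~\ref{t:summary} summarizes the upper bounds.

\begin{table}[tb]
\centering\small\renewcommand{\arraystretch}{1.2}
\caption{Widths that guarantee Criterion~1. The first two depend on the exponents of the input. The last assumes $4\le k\le2^M/3$.}\label{t:summary}
\medskip
\begin{tabular}{@{}llll@{}}\toprule
Result & Tiles & Load & Width\\\midrule
Exponent rule~\cite{bcg} & 1 & 0 & $M+1+E_\infty$\\
1-norm rule~\cite{bcg} & 1 & 0 & $\max(M+1,\;M+3+E_1)$\\
Theorem~\ref{t:main}(a) & $2^{O(1/\delta)}$ & $\le\delta$ & $M+1$\\
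Theorem~\ref{t:main}(b) & $2^{O(1/\delta)}$ & $\le\delta$ & $M-\log_2k+3\log_2(1/\delta)+24$\\
\bottomrule\end{tabular}
\end{table}

\section{Computing a Tiling}\label{sec:algorithms}

The construction looks for rectangles on which one inner index gives nearly the largest term of most dot products. It reads only the exponents of the inputs.

\subsection{Scaling from a Pivot}\label{sec:pivot}

A \emph{cell} $R$ is a nonempty rectangle $I\times J$ together with an inner index $p$, its \emph{pivot}. An index $l$ \emph{beats} the pivot at an output if $\omega_l>\omega_p$ there. As in Fredman~\cite{fredman}, this comparison separates into a row part and a column part:
\[
\omega_l>\omega_p\iff X_l(i)>Y_l(j),
\qquad
X_l(i)=e(a_{il})-e(a_{ip}),\quad Y_l(j)=e(b_{pj})-e(b_{lj}).
\]
Let $\eta_l(R)$ be the fraction of the outputs in $R$ at which $l$ beats the pivot, and let $\eta(R)=\frac1k\sum_l\eta_l(R)$. For a uniformly random output of a rectangle, $X_l$ and $Y_l$ are independent. So if they are seldom in the wrong order, a single threshold almost separates them.

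\begin{lemma}\label{l:threshold}
Let $X$ and $Y$ be independent integer random variables with finite support, and let $\eta=\Pr[X>Y]$. There is an integer $d$ such that $\Pr[X>d]\le\sqrt\eta$ and $\Pr[Y<d]\le\sqrt\eta$.
\end{lemma}

To turn a cell into a tile, put $r_i=e(a_{ip})$ and $s_j=e(b_{pj})$. Let $d_l$ be the threshold that the lemma gives for $X_l$ and $Y_l$, with $d_p=0$. Emulate a term exactly when
\begin{equation}\label{e:emulate}
X_l(i)\le d_l\le Y_l(j).
\end{equation}
These inequalities say that $e(a_{il})\le r_i+d_l$ and $e(b_{lj})\le s_j-d_l$, so both factors fit. The pivot term is always emulated and has $\omega_p=r_i+s_j$. Hence Proposition~\ref{p:anchor} applies with $E=0$ to every output, however the cell was chosen. The choice affects only the cost: by the lemma and concavity,
\begin{equation}\label{e:load}
\text{fraction of native terms in the tile}\;\le\;\frac1k\sum_l2\sqrt{\eta_l(R)}\;\le\;2\sqrt{\eta(R)} .
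\end{equation}

\subsection{Refining the Cells}

To reduce $\eta$, draw inner indices $l_1,\dots,l_t$ at random. Call a cell \emph{settled} if none of them beats its pivot at any of its outputs. A fresh index beats the best of $t$ samples with probability at most $1/(t+1)$, so settled cells have small $\eta$ on average.

Settling the samples one at a time would take about $t$ levels of splitting, and would lead to $2^{O(1/\delta^2)}$ tiles. Algorithm~\ref{alg:split} instead tests about $\eta^{-1/2}$ samples in one split. Algorithm~\ref{alg:tile} applies it in rounds of increasing depth. Throughout, a \emph{median} of a list is a member $d$ such that at least half of the list is $\le d$ and at least half is $\ge d$.

\begin{algorithm}[t]
\caption{\texttt{split}$(R;\,l_1,\dots,l_t)$}\label{alg:split}
\begin{algorithmic}[1]
\REQUIRE an unsettled cell $R=(I\times J,\,p)$
\STATE $\rho_v\gets\sqrt{\eta_{l_v}(R)}$ for $v=1,\dots,t$; \ $p_0\gets p$
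\IF{$\rho_v>1/4$ for some $v$}
\STATE $V\gets\{v\}$; \ $l\gets l_v$; \ $d\gets$ a median of $X_l$ on $I$
\IF{$Y_l\ge d$ on at least half of $J$}
\STATE $I_0\gets\{i\in I:X_l(i)\le d\}$; \ $J_0\gets\{j\in J:Y_l(j)\ge d\}$
\ELSE
\STATE $I_0\gets\{i\in I:X_l(i)\ge d\}$; \ $J_0\gets\{j\in J:Y_l(j)<d\}$; \ $p_0\gets l$
\ENDIF
\ELSE
\STATE $V\gets$ the shortest initial segment of $\{1,\dots,t\}$ with $\sum_{v\in V}\rho_v\ge1/4$, or the whole set if there is none
\STATE for $v\in V$, let $d_{l_v}$ be the threshold of Lemma~\ref{l:threshold} for $X_{l_v}$, $Y_{l_v}$ on $R$
\STATE $I_0\gets\{i\in I:X_{l_v}(i)\le d_{l_v}\text{ for all }v\in V\}$; \ $J_0\gets\{j\in J:Y_{l_v}(j)\ge d_{l_v}\text{ for all }v\in V\}$
\ENDIF
\RETURN the nonempty cells among $(I_0\times J_0,\,p_0)$, $(I_0\times(J\setminus J_0),\,p)$, $((I\setminus I_0)\times J,\,p)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
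\caption{Tiling with load at most $\delta$}\label{alg:tile}
\begin{algorithmic}[1]
\STATE $T\gets\ceil{\log_2(1/\delta)}+5$; \ $\theta\gets2^{-21}\delta^3$
\STATE start with one cell, the whole output, with a uniformly random pivot
\FOR{$\tau=1,\dots,T$}
\FOR{each cell $R$ present at the start of round $\tau$ with $\eta(R)>4^{-\tau}$}
\STATE draw $t=\ceil{64/\eta(R)}$ independent uniform indices $l_1,\dots,l_t$\label{ln:draw}
\STATE apply \texttt{split} with these indices recursively, starting from $R$ and stopping at settled cells or at depth $2^{\tau+18}$\label{ln:refine}
\ENDFOR
\ENDFOR
\STATE turn each cell into a tile as in Section~\ref{sec:pivot}
\STATE for part (b) only: make an output entirely native if fewer than $\theta k$ of its terms have $\omega_l\ge\omega_p$, or if fewer than three of its terms are emulated\label{ln:b}
\STATE return the tiling if its load is at most $\delta$; otherwise start again
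\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:round}
Apply lines~\ref{ln:draw} and~\ref{ln:refine} of Algorithm~\ref{alg:tile} to a cell $R$ with $\eta(R)>4^{-\tau}$. Let $R'$ be the resulting cell that contains a uniformly random output of $R$. Then, in expectation over the output and the samples,
\[
\EE\sqrt{\eta(R')}\le\tfrac14\sqrt{\eta(R)} .
\]
\end{proposition}

\section{Tilings in Ozaki-II}\label{sec:ozaki}

Each side of~\eqref{e:emulate} concerns only one factor. We can therefore write the blocks of a tile as $A_{I,:}=A'+A''$ and $B_{:,J}=B'+B''$, where $A''$ and $B''$ hold the entries that violate their inequality. The emulated terms form the dense product $A'B'$, and the native terms form the sparse products $A''B_{:,J}$ and $A'B''$. For an entirely native output, the emulated value is discarded.

The inner scaling cancels in $A'B'$, so each tile is an ordinary Ozaki-II product with integer entries of magnitude at most $2^{\hat M}$. Reconstruction is exact once the product of the moduli exceeds $2k\,2^{2\hat M}$. This is about $109+\log_2k$ bits for FP64 in Theorem~\ref{t:main}(a), and $106-\log_2k+6\log_2(1/\delta)+O(1)$ bits in (b). In both cases the moduli can be fixed before the data are seen.

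The tiles perform $mnk$ integer multiplications per modulus and $mn$ reconstructions in total, as an untiled product does. What is repeated is the conversion of the inputs: $q$ tiles convert at most $q(m+n)k$ entries.

\section{Accuracy Studies}\label{sec:studies}

We now examine three kinds of input. The first two need far fewer tiles than Theorem~\ref{t:main} allows, and the third proves Theorem~\ref{t:lower}.

\subsection{``Grading the BLAS''}

In Tests~2b and~2c of Demmel et al.~\cite{demmel}, the rows of $A$ are cyclic shifts of a vector with roughly evenly spaced exponents. The matrices are then permuted, and some signs are changed. The shifts are there to defeat a single inner scaling. We model the exponents by a rounded arithmetic progression.

\begin{proposition}\label{p:test2}
Suppose that $A\in F^{n\times n}$ has nonzero entries and that, after its rows and columns are permuted,
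\[
e(a_{il})=\floor*{\mu+\lambda\cdot((l-i)\bmod n)}
\]
for some real $\lambda$ and $\mu$. Let $q\ge2$ divide $n$. For every $B$ there is a tiling with $q$ tiles and load $1/q$ that satisfies Criterion~1 at width $M+2$.
\end{proposition}

At $n=1024$, 32 tiles give 55 bits with about 3\% of the terms native, at any exponent range. On the same test, the exponent rules of~\cite{bcg} request 133 bits at range $2^{\pm40}$, and all three implemented rules have reverted to FP64 by $2^{\pm31}$. Our tiling uses the hidden permutations, so it shows what is attainable and is not a way to pass the test.

\subsection{Random data}

\begin{proposition}\label{p:random}
Suppose that the entries within each row of $A$ are independent and identically distributed, with any distribution on $F$, and that $A$ is independent of $B$. Let $ku\le\frac13$, and let $h$ be an integer with $1\le h\le(k-1)/2$. There is a one-tile tiling that always satisfies Criterion~1 at width $M+2$ and has expected load at most
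\[
2h/k+e^{-h^2/k}.
\]
\end{proposition}

Taking $h$ near $\sqrt{k\ln k}$ gives expected load $O(\sqrt{\log k/k})$, however heavy the tails are. At 55 bits the bound is below 15\% for $k=1024$ and $h=64$, and below 4.1\% for $k=2^{14}$ and $h=320$. For comparison, the rules of~\cite{bcg} request at least 127 bits on their widest random family at $k=1024$.

\subsection{Adversarial details}\label{sec:adversary}

Let $\beta=\floor{k/h^2}$, with $h$ as in Theorem~\ref{t:lower}. Form $h^2$ \emph{classes} of $\beta$ inner indices each, and arrange the classes in $h$ groups of $h$. Entries at leftover indices are zero. Every row of $A$ and every column of $B$ independently selects one uniformly random class from each group. Its entries are $2^G$ in the selected classes and $2^{-G}$ in the other classes.

An output is \emph{disjoint} if its row and column select no common class. A disjoint output has $2\beta h$ terms equal to 1, and its other terms are smaller. To retain these terms, a tile must use scales so small that many of the entries $2^G$ no longer fit, unless its inner scaling is adapted to the selections of that row or column. One inner scaling can be adapted to only an exponentially small fraction of the rows and columns.

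\section{Proofs}\label{sec:proofs}

\subsection{Floating-Point Summation}

We use two standard properties of rounding to nearest (see~\cite{jr2018}). For real $a$, $\abs{\fl(a)-a}\le\frac u{1+u}\abs a$. For $f_1,f_2\in F$, the error in $\fl(f_1+f_2)$ is at most $\min(\abs{f_1},\abs{f_2})$. The next lemma is the induction step behind the bounds of Jeannerod and Rump~\cite{jr2013,jr2018}; we prove it in the form we need.

\begin{lemma}\label{l:merge}
For $v=1,2$, let $f_v\in F$, let $k_v\ge1$ be an integer, and suppose that $\abs{z_v}\le S_v$ and $\abs{f_v-z_v}\le k_vuS_v$. Then
\[
\abs{\fl(f_1+f_2)-z_1-z_2}\le(k_1+k_2)\,u\,(S_1+S_2).
\]
\end{lemma}

\begin{proof}
Let $\xi=\abs{\fl(f_1+f_2)-f_1-f_2}$. It suffices to show that $\xi\le u(k_2S_1+k_1S_2)$. If $S_2\le uS_1$, then
\[
\xi\le\abs{f_2}\le S_2+uS_2+(k_2-1)uS_2\le uS_1+uS_2+(k_2-1)uS_1,
\]
which is enough. The case $S_1\le uS_2$ is symmetric. Otherwise $uS_1<S_2$ and $uS_2<S_1$, so
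\[
\abs{f_1+f_2}\le(1+u)(S_1+S_2)+(k_1-1)S_2+(k_2-1)S_1 .
\]
Multiplying by $u/(1+u)$ gives the claim.
\end{proof}

By induction, rounding $N$ real numbers $a_1,\dots,a_N$ and adding them in any order gives an error of at most
\begin{equation}\label{e:jr}
Nu\sum_v\abs{a_v}.
\end{equation}
In particular, suppose that an output has no nonzero emulated term. Zero converts exactly, so $\hat z=z=0$ and Criterion~1 holds at every width.

\subsection{Fixed-Point Error Bounds}

In both proofs we may thus assume that some emulated term is nonzero. Let $g$ be the number of emulated terms, and put $P=2^{r_i+s_j}$ and $D=\abs{\hat z-z}$. For an emulated term, $x_l$ and $y_l$ belong to $F$ and have magnitude at most $2-2u$. Each is rounded with error at most $2^{-\hat M}$, and
\begin{equation}\label{e:term}
\abs{\hat x_l\hat y_l-x_ly_l}\le\abs{\hat x_l-x_l}\abs{y_l}+\abs{\hat x_l}\abs{\hat y_l-y_l}.
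\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:anchor}]
Take $p$ to be an emulated term with the largest exponent sum. It is nonzero, by the choice of $e(0)$. Let $S$ be the sum of the magnitudes of the emulated terms. Then $S\ge\abs{w_p}\ge2^{-E}P$.

A normalized entry of magnitude at least $2^{-E-1}$ is a multiple of $2^{-E-M}$, and so converts exactly. The exponents of $x_p$ and $y_p$ are nonpositive and sum to at least $-E$, so both convert exactly. For any other emulated term, \eqref{e:term} is at most $2^{-\hat M}(2-2u)$. This is immediate if at most one factor is inexact. If both are inexact, then $\abs{y_l}$ and $\abs{\hat x_l}$ are at most $\frac12$, and \eqref{e:term} is at most $2^{-\hat M}$. Therefore
\[
D\le(g-1)(1-u)\,2^{1-\hat M}P\le(g-1)(1-u)\,uS,
\]
and
\[
\abs{\fl(\hat z)-z}\le D+u(S+D)\le(g-1)(1-u^2)\,uS+uS\le guS .
\]
Each rounded native term has error at most $u\abs{w_l}$. Applying Lemma~\ref{l:merge} at every addition gives Criterion~1.
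\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:norm}]
A nonzero emulated term has exponent sum at most $r_i+s_j$. By the choice of $e(0)$, every term with $\omega_l\ge r_i+s_j$ is then nonzero, and so has magnitude at least $P$. Thus either hypothesis gives $P\le2^E\norm w_1$.

The right side of~\eqref{e:term} is at most $2^{2-\hat M}$. Hence $D\le g\,2^{E+2-\hat M}\norm w_1$, which proves the first claim. If $\hat M\ge M$, then entries of magnitude at least 1 convert exactly. In that case \eqref{e:term} is at most $2^{1-\hat M}$: either one summand vanishes, or $\abs{y_l}$ and $\abs{\hat x_l}$ are at most 1. Under either condition on the width, it follows that $D\le\frac12gu\norm w_1$.

The returned value is obtained by rounding and adding $k-g+1$ numbers whose magnitudes sum to at most $\norm w_1+D$. By~\eqref{e:jr} and $ku\le\frac13$,
\[
\abs{\hat c-c}\le D+(k-g+1)u(\norm w_1+D)\le\bigl(\tfrac23g+k-g+1\bigr)u\norm w_1 .
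\]
This is at most $ku\norm w_1$ when $g\ge3$.
\end{proof}

\subsection{Scaling and Refinement}

\begin{proof}[Proof of Lemma~\ref{l:threshold}]
If $\eta=1$, any $d$ works. Otherwise let $d$ be the least integer with $\Pr[X>d]\le\sqrt\eta$. Then $\Pr[X\ge d]>\sqrt\eta$. By independence, $\Pr[X\ge d]\Pr[Y<d]\le\eta$, and so $\Pr[Y<d]\le\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:round}]
\emph{One split.} Fix the samples, and let $Q=(I\times J,p)$ be an unsettled cell. Let $Q_0=(I_0\times J_0,p_0)$ be its first child, and let $Q'$ be the child containing a uniformly random output of $Q$. Algorithm~\ref{alg:split} has three properties.
\begin{enumerate}
\item[(i)] $\Pr[Q'=Q_0]\ge\frac14$. Indeed, $\abs{I_0}\ge\abs I/2$ and $\abs{J_0}\ge\abs J/2$. In the first branch this holds by construction. In the second, every $\rho_v$ is at most $\frac14$, so $\sum_{v\in V}\rho_v\le\frac12$, and we apply Lemma~\ref{l:threshold} with a union bound.
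\item[(ii)] $\eta_{l_v}(Q_0)=0$ for $v\in V$. Either $X_{l_v}\le Y_{l_v}$ throughout $Q_0$ and the pivot is kept, or $l_v$ is the new pivot.
\item[(iii)] $\EE\,\eta_l(Q')\le\eta_l(Q)$ for every $l$. A pivot is replaced only by an index that beats it throughout $Q_0$. So the exponent sum of the pivot at a given output never decreases.
\end{enumerate}
Put $\Phi(Q)=\sum_{v=1}^t\sqrt{\eta_{l_v}(Q)}$. By (iii) and concavity, no summand increases in expectation. For $v\in V$, properties (i)--(iii) and the Cauchy--Schwarz inequality give more:
\[
\EE\sqrt{\eta_{l_v}(Q')}\le\sqrt{\Pr[Q'\ne Q_0]\;\EE\,\eta_{l_v}(Q')}\le\sqrt{\tfrac34}\,\rho_v\le\tfrac78\rho_v .
\]
Hence $\EE\,\Phi(Q')\le\Phi(Q)-\frac18\sum_{v\in V}\rho_v$.

Define $\Psi=\Phi+\frac18$ on unsettled cells and $\Psi=0$ on settled cells. If $\sum_{v\in V}\rho_v\ge\frac14$, then $\Phi$ decreases by at least $\frac1{32}$ in expectation. Otherwise $V=\{1,\dots,t\}$ and $Q_0$ is settled, so the term $\frac18$ disappears with probability at least $\frac14$. In both cases
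\[
\EE\,\Psi(Q')\le\Psi(Q)-\tfrac1{32}.
\]

\emph{The depth of the recursion.} Follow a uniformly random output of $R$ through line~\ref{ln:refine}, and let $N$ be the number of splits that it undergoes. Given its current cell, the output is uniform on that cell. Since $\Psi\ge0$, summing the last inequality over the levels shows that $\EE N\le32\,\Phi(R)+4$ for fixed samples.

Write $\eta=\eta(R)$. The average of $\Phi(R)$ over the samples is
\[
\frac tk\sum_l\sqrt{\eta_l(R)}\le t\sqrt\eta\le\frac{65}{\sqrt\eta}<65\cdot2^\tau .
\]
So $\EE N\le2084\cdot2^\tau\le2^{\tau+12}$. If $R'$ is unsettled, then $N=2^{\tau+18}$. By Markov's inequality, this has probability at most $\frac1{64}$.

\emph{The new value of $\eta$.} Let $\mathcal S$ be the event that $R'$ is settled, and let $l_0$ be a further independent uniform index. Then $\EE[\eta(R')\mathbf 1_{\mathcal S}]$ is the probability that $\mathcal S$ occurs and $l_0$ beats the pivot of $R'$ at our output. In that case $\omega_{l_0}>\omega_{l_v}$ for all $1\le v\le t$. For each fixed output, symmetry among $l_0,\dots,l_t$ bounds the probability of this by $1/(t+1)\le\eta/64$. Also $\EE\,\eta(R')\le\eta$ by (iii). By the Cauchy--Schwarz inequality,
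\[
\EE\sqrt{\eta(R')}\le\sqrt{\EE[\eta(R')\mathbf 1_{\mathcal S}]}+\sqrt{(1-\Pr[\mathcal S])\;\EE\,\eta(R')}\le\frac{\sqrt\eta}8+\frac{\sqrt\eta}8 .\qedhere
\]
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Consider one attempt of Algorithm~\ref{alg:tile}, and note that $32/\delta\le2^T<64/\delta$.

\emph{Number of tiles.} Each output undergoes at most $\sum_{\tau=1}^T2^{\tau+18}<2^{25}/\delta$ splits, and a split has at most three children. So there are at most $3^{2^{25}/\delta}\le2^{K/\delta}$ tiles.

\emph{Part (a).} Let $\phi_\tau$ be the expectation of $\sqrt{\eta(R)}$, where $R$ is the cell containing a uniformly random output after round $\tau$. A cell skipped in round $\tau$ has $\sqrt\eta\le2^{-\tau}$, and Proposition~\ref{p:round} applies to the others. Thus
\[
\phi_\tau\le\tfrac14\phi_{\tau-1}+2^{-\tau},\qquad\phi_0\le1,
\]
and by induction $\phi_\tau\le2^{1-\tau}$. By~\eqref{e:load}, the expected load is at most $2\phi_T\le\delta/8$. So an attempt succeeds with probability at least $\frac78$. Criterion~1 follows from Proposition~\ref{p:anchor} with $E=0$, as shown in Section~\ref{sec:pivot}.

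\emph{Part (b).} Fix an output. Call an index $l$ \emph{rare} if fewer than $\theta k$ indices $l'$ have $\omega_{l'}\ge\omega_l$. Fewer than $\theta k$ indices are rare, since a rare index with the smallest exponent sum counts all of them. The final pivot of the output is either the initial pivot or an index drawn for one of the cells that contained the output. There are at most
\[
1+\sum_{\tau=1}^T64\cdot4^\tau\le2^{2T+7}<2^{19}\delta^{-2}
\]
such draws, and each is uniform given the earlier ones. The final pivot is therefore rare with probability at most $2^{19}\delta^{-2}\theta=\delta/4$.

An output with fewer than three emulated terms already has at least $k-2\ge k/2$ native terms. Making it entirely native at most doubles that number. The expected load after line~\ref{ln:b} is thus at most $2\cdot\delta/8+\delta/4=\delta/2$, and an attempt succeeds with probability at least $\frac12$.

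An entirely native output has no conversion error and satisfies Criterion~1. Every other output has at least three emulated terms, and at least $\theta k$ terms with $\omega_l\ge\omega_p=r_i+s_j$. Proposition~\ref{p:norm} applies with
\[
E=-\log_2(\theta k)=21+3\log_2(1/\delta)-\log_2k
\]
and gives both claims.

\emph{Running time.} We count an arithmetic operation, a comparison, a square root, or the draw of an index as one operation. For a given cell and index $l$, sorting the values of $X_l$ and $Y_l$ yields $\eta_l$, the medians, and the threshold. A cell therefore costs $O((m+n)k\log(m+n)+\delta^{-2})$ operations, and an attempt visits $2^{O(1/\delta)}$ cells. In (a), the load is found by counting, for each tile and each $l$, the rows and columns that violate~\eqref{e:emulate}.

In (b), an emulated term has $\omega_l\ge\omega_p$ exactly when $X_l(i)=d_l=Y_l(j)$. One product of $0/1$ matrices per tile counts these terms for all outputs. One pass over the native terms supplies the remaining counts for line~\ref{ln:b}, at an expected cost of $O(\delta mnk+mn)$. The expected number of attempts is at most two.
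\end{proof}

\subsection{The Two Input Families}

\begin{proof}[Proof of Proposition~\ref{p:test2}]
Relabel the indices so that the formula for $e(a_{il})$ holds. Use the tiles $I\times J$, where $J$ is the set of all columns and $I$ is one of $q$ blocks of $n/q$ consecutive rows. In such a tile, let the terms with $l\in I$ be native and the rest emulated. The load is $1/q$.

Let $i_0$ be the first row of $I$. For $i\in I$ and $l\notin I$,
\[
(l-i)\bmod n=((l-i_0)\bmod n)-(i-i_0).
\]
Put
\[
d_l=\floor*{\mu+\lambda\cdot((l-i_0)\bmod n)},\qquad r_i=\floor*{-\lambda(i-i_0)}+1,\qquad s_j=\max_{l\notin I}\bigl(e(b_{lj})+d_l\bigr).
\]
The floor of a sum of two numbers exceeds the sum of their floors by 0 or 1. So $r_i+d_l-1\le e(a_{il})\le r_i+d_l$ for $l\notin I$, and both factors of every emulated term fit. An index $p$ attaining the maximum in $s_j$ has $\omega_p\ge r_i+s_j-1$. Apply Proposition~\ref{p:anchor} with $E=1$.
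\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:random}]
Let $H_i$ be the positions of the $h$ largest exponents in row $i$, with ties broken at random, and let $r_i$ be the smallest of these exponents. Define $H'_j$ and $s_j$ likewise for column $j$, and take $d_l=0$. If $H_i\cap H'_j=\emptyset$, make the output entirely native. Otherwise emulate the terms with $e(a_{il})\le r_i$ and $e(b_{lj})\le s_j$.

In the second case at most $2(h-1)$ terms are native, so at least three are emulated. An index in $H_i\cap H'_j$ has $\omega_l\ge r_i+s_j$, and Proposition~\ref{p:norm} applies with $E=0$. Finally, $H_i$ is a uniformly random $h$-element set independent of $H'_j$. The two are disjoint with probability at most $(1-h/k)^h\le e^{-h^2/k}$.
\end{proof}

\subsection{The Lower Bound}

We use the Hoeffding and Chernoff bounds~\cite{mu}. If $Y$ is a sum of $N$ independent indicators, then $\Pr[Y\le\EE Y-\lambda]\le e^{-2\lambda^2/N}$ for $\lambda\ge0$, and $\Pr[Y\ge2\mu]\le e^{-\mu/3}$ for $\mu\ge\EE Y$.

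\begin{proof}[Proof of Theorem~\ref{t:lower}]
\emph{Choosing the matrices.} Draw $A$ and $B$ as in Section~\ref{sec:adversary}. An output is disjoint with probability $(1-1/h)^h\ge\frac14$. Hence, with probability at least $\frac17$, at least $mn/8$ outputs are disjoint.

Let $U$ be a set of at least $h^2/2$ classes. Say that a row or column \emph{misses} $U$ if fewer than $h/4$ of its selected classes lie in $U$. The number of selected classes in $U$ is a sum of $h$ independent indicators with mean $\abs U/h\ge h/2$. So a given row misses $U$ with probability at most $e^{-h/8}\le1/(64q)$. The probability that more than $m/(32q)$ rows miss $U$ is then at most $e^{-m/(192q)}\le e^{-h^2}$, and similarly for columns.

There are at most $2^{h^2}$ sets $U$, and $2(2/e)^{h^2}<\frac17$ because $h\ge34$. We can therefore fix $A$ and $B$ such that at least $mn/8$ outputs are disjoint, and every such $U$ is missed by at most $m/(32q)$ rows and at most $n/(32q)$ columns.

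\emph{Choosing an output.} Consider a tiling as in the theorem. In each tile, give every class a median of its values $d_l$, and let $d^*$ be a median of these class medians. Let $U^-$ be the set of classes with median at most $d^*$, and $U^+$ the set with median at least $d^*$. Both contain at least $h^2/2$ classes.

Discard the outputs of the tile whose row misses $U^-$ or whose column misses $U^+$. This removes at most $mn/(16q)$ outputs per tile, so at least $mn/16$ disjoint outputs remain in all. If each had at least $\beta h/8$ native terms, then, since $\beta\ge k/(2h^2)$, the load would be at least
\[
\frac1{16}\cdot\frac{\beta h}{8k}\ge\frac1{256h}.
\]
So some remaining disjoint output $(i,j)$ has fewer than $\beta h/8$ native terms.

\emph{Its scales are large.} Suppose that $r_i+d^*\le G-1$ in its tile. Then an entry $a_{il}=2^G$ with $d_l\le d^*$ does not fit. Row $i$ selects at least $h/4$ classes in $U^-$, and each has at least $\beta/2$ indices with $d_l\le d^*$. This forces $\beta h/8$ native terms, a contradiction. The same argument with column $j$ and $U^+$ rules out $s_j-d^*\le G-1$. Adding the two conclusions gives $r_i+s_j>2(G-1)$.

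\emph{Its emulated terms vanish.} All terms of a disjoint output lie in $[0,1]$, so $\abs{x_ly_l}<2^{-2(G-1)}$ for every $l$. One of the two factors is therefore smaller than $2^{-(G-1)}$. That is less than half a grid step at any width up to $G-1$, so the factor rounds to zero. Thus $\hat z=0$.

On the other hand, $c=\norm w_1\ge2\beta h$, and the native terms sum to less than $\beta h/8\le c/16$. Hence $\abs{\hat z-z}=z>\frac{15}{16}\norm w_1$. If $ku\le\frac12$, then~\eqref{e:jr} gives $\hat c\le\frac32\cdot\frac c{16}<\frac c2$, and so $\abs{\hat c-c}>ku\norm w_1$.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Brower, Caday, and Gunnels~\cite{bcg}, whose number format, accuracy criterion, and term-by-term analysis we use. They build on Schwarz et al.~\cite{schwarz} and on Fasi, Mary, and Mikaitis~\cite{fasi}. Carson and Ma~\cite{carson} minimize the number of Ozaki-II moduli over separate widths for $A$ and $B$. These methods use one tile with load zero, so by Theorem~\ref{t:lower} none can have a width independent of the exponent range. The devices we add have been used separately. Ballard et al.~\cite{ballard} analyze inner and outer scaling for fast matrix multiplication, and Demmel et al.~\cite{demmel} observe that such scaling could help emulation and design tests against it. Sao et al.~\cite{sao} allow a different inner transformation on each output block, in order to reduce mean squared quantization error. Dettmers et al.~\cite{dettmers} compute outlier features in higher precision alongside an integer product. We are not aware of an earlier componentwise guarantee for all inputs obtained from these devices at a fixed width.

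Our construction borrows from algorithms for min-plus products and from communication complexity. Separating the comparison of two terms into row and column differences is Fredman's trick~\cite{fredman}. Chan~\cite{chan} uses dominance reporting to group outputs that share an optimal index, after cutting the inner dimension into pieces of logarithmic length. Random pivots and shifts appear in Bringmann et al.~\cite{bgsv} and in Chan, Vassilevska Williams, and Xu~\cite{cvx}. A tree of splits is a two-party protocol under a product distribution. For set disjointness on $t$ elements, Babai, Frankl, and Simon~\cite{bfs} showed that such protocols cost about $\sqrt t$ bits, and our adversary is a variant of their hard distribution. Sharper upper bounds are due to Bottesch, Gavinsky, and Klauck~\cite{bgk} and to Hunter et al.~\cite{hmst}. Proposition~\ref{p:round} obtains a similar square-root saving for locating a large term of a dot product. What is new here is the use of the pivot to produce an inner scaling with few exceptions, a tile count independent of the dimensions and the range, and the matching lower bound.

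\section{Conclusion}\label{sec:conclusion}

In the absence of overflow and underflow, the classical error bound can be guaranteed at 54 bits for every FP64 input, with $2^{O(1/\delta)}$ tiles and a fraction $\delta$ of the terms in floating point. For large matrices of wide range, no tiling of the output achieves this with fewer than $2^{\Omega(1/\delta)}$ tiles. The cyclic and random families show that much smaller tilings can suffice.

Two questions remain. The constants in our upper and lower bounds are far apart, and it is not known how small a worst-case load is possible at practical sizes. The lower bound also assumes that each tile spans the whole inner dimension. Tiles that divide it, at the price of additional reconstructions, may allow a better trade-off.

\begin{thebibliography}{99}\small

\bibitem{bfs} L.~Babai, P.~Frankl, and J.~Simon. Complexity classes in communication complexity theory. In \emph{Proc. 27th FOCS}, 337--347, 1986.

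\bibitem{ballard} G.~Ballard, A.~R. Benson, A.~Druinsky, B.~Lipshitz, and O.~Schwartz. Improving the numerical stability of fast matrix multiplication. \emph{SIAM J. Matrix Anal. Appl.} 37:1382--1418, 2016.

\bibitem{bgk} R.~C. Bottesch, D.~Gavinsky, and H.~Klauck. Correlation in hard distributions in communication complexity. arXiv:1508.05189, 2015.

\bibitem{bgsv} K.~Bringmann, F.~Grandoni, B.~Saha, and V.~Vassilevska Williams. Truly sub-cubic algorithms for language edit distance and RNA folding via fast bounded-difference min-plus product. arXiv:1707.05095, 2017.

\bibitem{bcg} C.~Brower, P.~Caday, and J.~Gunnels. Providing accuracy guarantees for the fixed-point emulation of matrix multiplication. arXiv:2611.19008, 2026.

\bibitem{carson} E.~Carson and Y.~Ma. Adaptive accuracy-driven parameter selection for the Ozaki-II scheme and its application to block LU factorization. arXiv:2612.11504, 2026.

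\bibitem{chan} T.~M. Chan. All-pairs shortest paths with real weights in $O(n^3/\log n)$ time. \emph{Algorithmica} 50:236--243, 2008.

\bibitem{cvx} T.~M. Chan, V.~Vassilevska Williams, and Y.~Xu. Fredman's trick meets dominance product: fine-grained complexity of unweighted APSP, 3SUM counting, and more. arXiv:2303.14572, 2023.

\bibitem{demmel} J.~Demmel, G.~Henry, I.~Kozachenko, J.~Langou, X.~S. Li, J.~Riedy, and J.~Vanover. How to grade the accuracy of the BLAS. arXiv:2609.12307, 2026.

\bibitem{dettmers} T.~Dettmers, M.~Lewis, Y.~Belkada, and L.~Zettlemoyer. LLM.int8(): 8-bit matrix multiplication for transformers at scale. In \emph{NeurIPS}, 2022.

\bibitem{fasi} M.~Fasi, T.~Mary, and M.~Mikaitis. Error analysis of the exponent span capacity, 2026. Cited as described in~\cite{bcg}.

\bibitem{fredman} M.~L. Fredman. New bounds on the complexity of the shortest path problem. \emph{SIAM J. Comput.} 5:83--89, 1976.

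\bibitem{hmst} Z.~Hunter, A.~Milojevi\'c, B.~Sudakov, and I.~Tomon. Communication complexity of disjointness under product distributions. arXiv:2603.19490, 2026.

\bibitem{jr2013} C.-P. Jeannerod and S.~M. Rump. Improved error bounds for inner products in floating-point arithmetic. \emph{SIAM J. Matrix Anal. Appl.} 34:338--344, 2013.

\bibitem{jr2018} C.-P. Jeannerod and S.~M. Rump. On relative errors of floating-point operations: optimal bounds and applications. \emph{Math. Comp.} 87:803--819, 2018.

\bibitem{mu} M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}, 2nd ed., Chapter~4. Cambridge University Press, 2017.

\bibitem{ootomo2024} H.~Ootomo, K.~Ozaki, and R.~Yokota. DGEMM on integer matrix multiplication unit. \emph{Int. J. High Perform. Comput. Appl.} 38:297--313, 2024.

\bibitem{ozaki2012} K.~Ozaki, T.~Ogita, S.~Oishi, and S.~M. Rump. Error-free transformations of matrix multiplication by using fast routines of matrix multiplication and its applications. \emph{Numer. Algorithms} 59:95--118, 2012.

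\bibitem{ozaki2} K.~Ozaki, Y.~Uchino, and T.~Imamura. Ozaki scheme II: a GEMM-oriented emulation of floating-point matrix multiplication using an integer modular technique. arXiv:2504.08009, 2025.

\bibitem{sao} P.~Sao, N.~Miniskar, P.~Valero-Lara, K.~Teranishi, and S.~Seal. Contraction-gauge preconditioning for quantized matrix multiplication. arXiv:2607.18745, 2026.

\bibitem{schwarz} A.~Schwarz et al. Guaranteed DGEMM accuracy while using reduced precision tensor cores through extensions of the Ozaki scheme. arXiv:2511.13778, 2025.

\end{thebibliography}

\end{document}
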